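\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\mF{\mathcal{F}}
\def\mN{\mathcal{N}}
\def\mE{\mathcal{E}}
\def\mM{\mathcal{M}}
\def\mQ{\mathcal{Q}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Globally Consistent Sequential Inference for Dirichlet Process Mixtures with Unknown Covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sequential algorithms for Dirichlet process mixtures of Gaussians label each observation once and never revise the label. We prove that, after two familiar changes, the ASUGS algorithm of Tsiligkaridis and Forsythe recovers from its early mistakes. The changes are a forgetting factor on large class counts and an outlier label of vanishing weight. In every dimension, and for every bounded density with sufficient polynomial decay, the predictive distribution converges almost surely in Kullback--Leibler divergence. Means and covariances are unknown and unconstrained, and no separation or initialization is assumed. For finite Gaussian mixtures the rate is polynomial, and a final merging step recovers the number of components and their parameters. We also prove that without these changes, pruning or merging, the mixing measure fitted by ASUGS almost surely fails to converge at rate $(\log n)^{-1-\varsigma}$, for every $\varsigma>0$.
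\end{abstract}

\section{Introduction}
A Dirichlet process mixture model (DPMM) lets the data determine how many clusters are used. On a data stream, the cheapest way to fit one is to label each observation on arrival and update only the chosen class. The SUGS algorithm \cite{WD} takes the most probable label. Sequential imputation \cite{MCL} and the ASUGS algorithm of Tsiligkaridis and Forsythe \cite{TF} sample it, and \cite{Lin} uses fractional labels. The basic question is whether such a procedure finds the right distribution, given that it cannot undo its early decisions. In \cite{TF}, the growth of the number of classes is bounded under the assumptions that a likelihood ratio is bounded and that the predictive distribution is close to the truth. The second assumption is in turn supported by supposing that the classes have been identified correctly.

The difficulty is that these algorithms are local likelihood ascents, and mixture likelihoods can have bad local maxima \cite{Jin}. The standard theory of online EM gives convergence to stationary points \cite{CM}. Birth moves help in practice \cite{HS}. Global results for population EM are known on the line \cite{BB} and for well-separated mixtures \cite{ZXFD}, in both cases with known covariance. For a fixed data set and known covariance, Wasserstein--Fisher--Rao descent reaches the maximum likelihood from an initial measure of full support, while its particle version can fail \cite{YWR,WJ}. The closest algorithmic result is \cite{DGM}. It treats a least-squares problem on a compact parameter set, and inserts particles of prescribed weight where an estimated optimality condition is violated. Predictive recursion is a consistent one-pass method \cite{TMG,MT}, but it reweights a mixing density on a fixed support and does not create or move classes. With unknown covariances there is an additional obstacle: a new class can shrink onto a small region and stop growing before it has improved the fit appreciably.

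In this paper we prove global convergence in the full normal--Wishart model of \cite{TF}. We keep its sampled labels, its Student predictive densities and its conjugate updates. We add a forgetting factor, as in online variational inference \cite{Sato,WB}, and an outlier label, as in \cite{BR}. The resulting algorithm is strongly consistent over a nonparametric class of densities in every dimension. It has a polynomial rate for every finite Gaussian mixture, and its number of classes can be kept below any fixed power of $n$ (Theorem \ref{thm:main}). It does not search for good components, test optimality or constrain parameters. We are not aware of an earlier global convergence theorem for a sequential allocation or online EM algorithm on general multivariate Gaussian mixtures with unknown covariances.

The proof rests on a covariance identity for Bayesian updating. It shows that the fit improves on average, so that it is nearly stationary most of the time. It also shows that a new class can exploit any remaining lack of fit, and it bounds the shrinkage of that class in terms of its gain in growth rate. Using the divergence as an almost supermartingale follows \cite{TMG,MT}. The optimality criterion is Lindsay's \cite{Lindsay}, and the idea that small masses grow where this criterion fails is central to \cite{CB}.

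Section \ref{sec:alg} gives the algorithm and the main theorem, and Section \ref{sec:class} studies a single class. Section \ref{sec:stab} treats the number of classes and stability. Section \ref{sec:global} proves global convergence and discusses merging. Section \ref{sec:slow} gives a lower bound for the original algorithm, and Section \ref{sec:concl} concludes.

\section{Sequential Inference Framework}\label{sec:alg}
Let $y_1,y_2,\ldots\in\RR^d$ be independent with density $p_T$, and let $\mF_n$ contain the observations and random choices up to time $n$. A Gaussian density is written $f_\theta$, where $\theta$ consists of a mean and a precision matrix $T$. Fix prior hyperparameters $\mu_0$, $\Sigma_0\succ0$, $c_0>0$ and $\nu_0>d-1$. In the notation of \cite{TF}, $\nu_0=2\delta_0$.

The state of a class is $(m,\mu,\Sigma)$, where the count $m\ge0$ need not be an integer. Put $c=c_0+m$ and $\nu=\nu_0+m$. The state defines a normal--Wishart law $\pi$: the matrix $T$ is Wishart with $\nu$ degrees of freedom and scale $(\nu\Sigma)^{-1}$, and given $T$ the mean is $\mN(\mu,(cT)^{-1})$. The conditional likelihood of the class is
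\begin{equation}\label{eq:L}
L(y)=\int f_\theta(y)\,\pi(d\theta)=\frac{C_m}{\sqrt{\det\Sigma}}\Big(1+\frac{c\,|z|^2}{(c+1)\nu}\Big)^{-(\nu+1)/2},\qquad z=\Sigma^{-1/2}(y-\mu).
\end{equation}
When the class receives $y$, Bayes' rule gives the new state
\begin{equation}\label{eq:upd}
m^y=m+1,\quad \mu^y=\mu+\frac{y-\mu}{c+1},\quad
\Sigma^y=\frac{1}{\nu+1}\Big(\nu\Sigma+\frac{c}{c+1}(y-\mu)(y-\mu)^{\top}\Big).
\end{equation}
We write $\pi_0,L_0$ for the prior state $(0,\mu_0,\Sigma_0)$, and $k_n$ for the number of classes at time $n$. ASUGS assigns $y_{n+1}$ to class $h$ with probability proportional to $m_hL_h(y_{n+1})$, and to a new class with probability proportional to $\alpha_nL_0(y_{n+1})$, where $\alpha_n=k_n/(\lambda+\log n)$.

\subsection{Forgetting \& Outliers}
Fix $\kappa\in(2/3,1)$ and a small $a>0$, and define
\[
N_n=n^\kappa,\qquad \rho_n=\frac{N_{n+1}}{N_n+1},\qquad M_n=n^{\sqrt a},\qquad \epsilon_n=2^{-a\lfloor\log_2n\rfloor}.
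\]
Here $N_n$ is the effective sample size and $\rho_n\in[N_n/(N_n+1),1]$ is the forgetting factor. It is applied only to counts above $M_n$. The concentration parameter $\alpha_n$ may follow any $\mF_n$-measurable rule, including a constant or the rule of ASUGS, clipped to $[n^{-a},n^a]$. Set
\begin{equation}\label{eq:s}
w_h=\frac{m_h}{N_n},\qquad s_n=\epsilon_nL_0+\sum_{h=1}^{k_n}w_hL_h,\qquad p_n=\frac{s_n}{\int s_n}.
\end{equation}
The predictive density is $p_n$. The procedure is given in Algorithm \ref{alg}.

\begin{algorithm}[ht]
\caption{ASUGS with forgetting}\label{alg}
\begin{algorithmic}
\STATE Open class 1 by applying (\ref{eq:upd}) to the prior state and $y_1$.
\FOR{$n\ge1$}
\STATE (a) Draw a label $h\in\{0,\ldots,k_n\}$ with probabilities proportional to the terms of $s_n(y_{n+1})$.
\STATE (b) If $h\ge1$, update class $h$ by (\ref{eq:upd}). If $h=0$, open a new class from $y_{n+1}$ with probability $\min\{1,\alpha_n/(\epsilon_nN_n)\}$, and otherwise discard $y_{n+1}$ as an outlier.
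\STATE (c) Multiply every count that exceeds $M_n$ by $\rho_n$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Our only assumption on the data density is
\begin{equation}\label{eq:tail}
\sup_y\,(1+|y|)^{\nu_0+2}\,p_T(y)<\infty .
\end{equation}
With $\nu_0=d$, this allows every bounded density that is $O(|y|^{-d-2})$. Let $D(p\|q)$ denote Kullback--Leibler divergence. For a compact set $\Theta$ of Gaussian parameters, let $\mQ(\Theta)$ be the set of all mixtures of $L_0$ and the densities $f_\theta$, $\theta\in\Theta$.

\begin{thm}\label{thm:main}
There is $a_0=a_0(d,c_0,\nu_0,\kappa)>0$ such that, for $0<a\le a_0$ and every $p_T$ satisfying (\ref{eq:tail}), Algorithm \ref{alg} has the following properties almost surely.
\begin{enumerate}
\item[(i)] $k_n=O(n^{1-\kappa+3a})$.
\item[(ii)] $D(p_T\|p_n)\to0$.
\item[(iii)] For every compact $\Theta$,
\[
D(p_T\|p_n)\le3\inf_{q\in\mQ(\Theta)}D(p_T\|q)+O(n^{-a}).
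\]
\end{enumerate}
In particular, $D(p_T\|p_n)=O(n^{-a})$ for every Gaussian mixture whose mixing measure has compact support, and hence for every finite Gaussian mixture.
\end{thm}

The algorithm does not depend on $\Theta$ or on the bound in (\ref{eq:tail}).

\section{Class Updates under Unknown Mean \& Unknown Covariance}\label{sec:class}
For a bounded function $\psi$ on $\RR^d$, let $\bar\psi(\theta)=\int\psi f_\theta$. Thus $\pi(\bar\psi)=\int\psi L$, where $\pi(F)$ denotes an expectation. Bayes' rule reads $L(y)\pi^y(d\theta)=f_\theta(y)\pi(d\theta)$. Hence, for every $\pi$-integrable $F$,
\begin{equation}\label{eq:cov}
\int L(y)\psi(y)\,\{\pi^y(F)-\pi(F)\}\,dy=\Cov_\pi(\bar\psi,F).
\end{equation}
Let $r_i=p_T/s_i$. Given $\mF_i$, class $h$ receives the next observation with sub-probability density
\begin{equation}\label{eq:rate}
w_hL_h(y)\,r_i(y).
\end{equation}
So (\ref{eq:cov}) with $\psi=r_i$ gives the drift of every posterior expectation in step (b).

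We measure the narrowness of a class by $X=\pi(\log\det T)$. For nonnegative integrable functions, put $H(s,s')^2=\int(\sqrt s-\sqrt{s'})^2$. The following estimates are uniform in $\mu$ and $\Sigma$.

\begin{lem}\label{lem:conj}
There are constants $C,m_*$, depending only on $d,c_0,\nu_0$, such that:
\begin{enumerate}
\item[(a)] $C^{-1}\mN(\cdot|\mu,\Sigma)\le L\le Ce^{X/2}$, $\;|X+\log\det\Sigma|\le C$, and $\Var_\pi(\log\det T)\le C/(1+m)$.
\item[(b)] Replacing $m$ by $m'\in[m/2,m]$ changes $X$, and changes $L$ in the distance $H$, by at most $C(m-m')/(1+m)^2$. Also $H(L,\mN(\cdot|\mu,\Sigma))\le C/(1+m)$.
\item[(c)] If $m\ge m_*$, then $\int(1+|z|^2)^2L\le C$ and $H(L^y,L)+|X^y-X|\le C(1+|z|^2)/m$.
\item[(d)] $\int L(y)H(L^y,L)^2dy\le C/(1+m)^2$ and $\Var_\pi(\bar\psi)\le C\|\psi\|_\infty^2/(1+m)$.
\end{enumerate}
\end{lem}
\begin{proof}
See Appendix A.
\end{proof}

\section{Number of Classes \& Stability}\label{sec:stab}
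We analyze one epoch $n\le i\le2n$, where $n$ is a large power of two. Within this analysis $s_{2n}$ is formed with $\epsilon_n$; the change of outlier weight is handled at the end. We write $\EE_i$ for expectation given $\mF_i$, and $\Delta$ for an increment from time $i$ to $i+1$. Constants $C$ do not depend on $n$. Put
\[
N=N_n,\qquad M=\lfloor M_n\rfloor,\qquad \delta=\epsilon_n=n^{-a},\qquad \bar k=n^{1-\kappa+3a}.
\]
Since $L_0(y)\ge C^{-1}(1+|y|)^{-\nu_0-1}$, assumption (\ref{eq:tail}) gives
\begin{equation}\label{eq:R}
r_i(y)\le\frac{R}{1+|y|},\qquad R=Cn^a\ge1 .
\end{equation}
With $d'=d(d+3)/2$, the dimension of $\theta$, define
\[
\beta=\frac{R\bar kM}{N^2},\qquad p_*=n^{-(2d'+1)a},\qquad \tau=\frac{n^{2a}}{p_*^2},\qquad \eta=n^{-A\sqrt a}.
\]
The constant $A=A(d,c_0,\nu_0)$ is fixed in Appendix D. We take $a<1$ so small that, for large $n$,
\begin{equation}\label{eq:small}
nR^2\beta\le n^{-3a},\quad
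\frac{(\bar k+1)M_{2n}}N\le\delta,\quad
\frac{\tau R^3}{M\delta^2p_*}\le n^{-a},\quad
\frac{\tau}{p_*\eta^2}\sqrt{\frac{\log n}{n^{1-\kappa}}}\le n^{-a}.
\end{equation}
This is possible because the exponents of $n$ on the four left sides are $2-3\kappa+O(\sqrt a)$, $1-2\kappa+O(\sqrt a)$, $-\sqrt a+O(a)$ and $-(1-\kappa)/2+O(\sqrt a)$. These requirements determine $a_0$.

At any time $i$, a class is opened with conditional probability at most $(\alpha_i/N_i)\int L_0r_i\le Ci^{2a-\kappa}$. Hence $\EE k_{2n}\le Cn^{1-\kappa+2a}$. If $\zeta$ is the first $i\ge n$ with $k_i>\bar k$, then
\begin{equation}\label{eq:zeta}
\PP(\zeta\le2n)\le Cn^{-a}.
\end{equation}
Next, $\sum_h(m_h-M_i)_+\le N_i$ at every time $i$. This follows by induction: step (b) adds at most one to the sum, and step (c) multiplies it by at most $\rho_i$. Therefore
\begin{equation}\label{eq:mass}
\int s_i\le1+2\delta\le2\qquad\text{whenever }k_i\le\bar k+1 .
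\end{equation}

The classes at time $i$ define a positive semidefinite form on bounded functions,
\[
\langle\varphi,\psi\rangle_i=\sum_hw_h\big\{\pi_h(\bar\varphi)\pi_h(\bar\psi)+(m_h+1)\Cov_{\pi_h}(\bar\varphi,\bar\psi)\big\}.
\]
By Lemma \ref{lem:conj}(d) and (\ref{eq:mass}), $\langle\psi,\psi\rangle_i\le C\|\psi\|_\infty^2$ for $i<\zeta$.

\begin{lem}\label{lem:step}
For $n\le i<\min(\zeta,2n)$ and every bounded $\mF_i$-measurable function $\psi$,
\[
\EE_i\int\psi\,\Delta s=\frac{\langle r_i-1,\psi\rangle_i}{N_i+1}+O(\beta\|\psi\|_\infty),
\qquad \EE_iH(s_{i+1},s_i)^2\le C\beta .
\]
\end{lem}
\begin{proof}
See Appendix B.
\end{proof}

Thus the algorithm is, on average, a gradient descent on
\[
\Phi(s)=\int\Big(p_T\log\frac{p_T}{s}-p_T+s\Big),
\]
whose first variation is $1-p_T/s$. The inequalities $\log x\le x-1$ and $x\log x-x+1\le|x-1|\max(1,\log x)$ give
\begin{equation}\label{eq:Phi}
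D\Big(p_T\Big\|\frac{s}{\int s}\Big)\le\Phi(s)\le\max\Big\{1,\log\sup\frac{p_T}s\Big\}\,\|s-p_T\|_1 .
\end{equation}

Divide the epoch into consecutive windows of $\lceil\tau N\rceil$ steps, ignoring the remainder. There are at least $n^{1-\kappa}/(2\tau)$ windows. For the window starting at $u$, let $\sigma$ be the smaller of $\zeta$ and the first $i\ge u$ with $\|s_i-s_u\|_1>\eta$. Call the window \emph{active} if $u<\zeta$ and $\sigma$ occurs by its end.

\begin{lem}\label{lem:stab}
(a) With probability at least $1-Cn^{-a}$, we have $\Phi(s_j)\le\Phi(s_i)+\delta$ for all $n\le i\le j\le2n$.

(b) The expected number of active windows is at most $C\eta^{-2}\sqrt{n^{1-\kappa}\log n}$.
\end{lem}
\begin{proof}
See Appendix C.
\end{proof}

\section{Global Convergence of the Predictive Distribution}\label{sec:global}
By Lemma \ref{lem:stab}, the fit barely moves in most windows. We now show that a poor fit cannot stay still. For the window starting at $u$, consider the gradient function
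\[
g(\theta)=\bar r_u(\theta)=\int f_\theta\,\frac{p_T}{s_u}.
\]
Call the window \emph{deficient} if $u<\zeta$ and $\pi_0\{g\ge1+3\delta\}\ge p_*$. This event belongs to $\mF_u$.

\begin{lem}\label{lem:inv}
Given $\mF_u$, a deficient window is active with probability at least $p_*/4$.
\end{lem}
\begin{proof}
See Appendix D.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (i) follows from (\ref{eq:zeta}) and the Borel--Cantelli lemma along powers of two.

By Lemmas \ref{lem:stab}(b) and \ref{lem:inv}, the expected number of deficient windows is at most $Cp_*^{-1}\eta^{-2}\sqrt{n^{1-\kappa}\log n}$. By Markov's inequality and (\ref{eq:small}), the probability that all windows are deficient is at most $Cn^{-a}$. So, almost surely, every sufficiently late epoch has $\zeta>2n$, satisfies the conclusion of Lemma \ref{lem:stab}(a), and contains a time $u$ at which
\[
\pi_0\{g\ge1+3\delta\}<p_* .
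\]
At this time $\pi_0(g)\le1+3\delta+Rp_*\le1+4\delta$.

We claim that also $g\le1+4\delta$ on $\Theta$. On a compact neighborhood of $\Theta$, the function $g$ is $CR$-Lipschitz and the density of $\pi_0$ is bounded below. If $g>1+4\delta$ at a point of $\Theta$, then $g\ge1+3\delta$ on a ball of radius $\delta/(CR)$. This ball has prior mass at least $C^{-1}n^{-2ad'}$, which exceeds $p_*$ for large $n$. The claim follows.

Consequently $\int p_Tq/s_u\le1+4\delta$ for every $q\in\mQ(\Theta)$. By Jensen's inequality and (\ref{eq:mass}),
\[
\Phi(s_u)\le D(p_T\|q)+\log\int\frac{p_Tq}{s_u}+\int s_u-1\le D(p_T\|q)+6\delta .
\]
At the end of the epoch, $s=s_{2n}$ therefore has $\Phi(s)\le D(p_T\|q)+7\delta$. Lowering the outlier weight replaces $s$ by $s'=s-(1-2^{-a})\delta L_0\ge2^{-a}s$. With $r=p_T/s$,
\[
\Phi(s')-\Phi(s)\le\int p_T\frac{s-s'}{s'}\le\delta\int L_0r\le4\delta+\int_{r>4}p_T\le4\delta+2\Phi(s).
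\]
Lemma \ref{lem:stab}(a) for the next epoch now gives $\Phi(s_i)\le3D(p_T\|q)+26\delta$ for $2n\le i<4n$. Together with (\ref{eq:Phi}), this proves (iii).

Finite Gaussian mixtures are $L^1$-dense among densities. Given $t\in(0,1)$, choose such a mixture $q_0$ with $\|q_0-p_T\|_1\le t$, and put $q=(1-t)q_0+tL_0$. By (\ref{eq:tail}) and (\ref{eq:Phi}), $D(p_T\|q)\le3t\max\{1,\log(C/t)\}$. This tends to zero with $t$, so (iii) implies (ii).
\end{proof}

\subsection{Merging \& Parameter Recovery}
Several classes may share a true component. Theorem \ref{thm:main} allows them to be merged by a minimum distance rule, in the spirit of \cite{JPM}. Let $\mM_k$ be the set of Gaussian mixtures with at most $k$ components. Let $\hat K_n$ be the smallest $k$ for which $p_n$ is within $L^1$ distance $1/\log n$ of $\mM_k$. Choose $\hat q_n\in\mM_{\hat K_n}$ attaining the distance up to $1/n$. This uses only the current class states.

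\begin{cor}\label{cor}
Let $p_T$ be a Gaussian mixture with exactly $K$ components, parameter vector $\xi_T$ and Fisher information $I(\xi_T)$. Almost surely, $\hat K_n=K$ for all large $n$, and the parameters of $\hat q_n$ are within $O(n^{-a/2})$ of $\xi_T$, up to relabeling. For a stream of known length $n$, scoring steps carried out in the same pass give an estimator with
\[
\sqrt n\,(\hat\xi_n-\xi_T)\Rightarrow\mN\big(0,I(\xi_T)^{-1}\big).
\]
\end{cor}
\begin{proof}
See Appendix E.
\end{proof}

\section{A Lower Bound for the Original Algorithm}\label{sec:slow}
We now return to the recursion with no forgetting, outlier label, pruning or merging. We allow any $\mF_n$-measurable concentration parameter with
\begin{equation}\label{eq:alpha}
\frac{1}{C(1+\log n)}\le\alpha_n\le C\Big(1+\frac{k_n}{1+\log n}\Big).
\end{equation}
This includes a constant and the rule of ASUGS. Let $G_n=\sum_h(m_h/n)\delta_{(\mu_h,\Sigma_h)}$ be the fitted mixing measure. Let $W$ be the Wasserstein-1 distance for the Euclidean metric truncated at one.

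\begin{thm}\label{thm:slow}
Let $p_T$ be a finite Gaussian mixture with mixing measure $G_T$. Under (\ref{eq:alpha}), for every $\varsigma>0$,
\[
\limsup_{n\to\infty}\,(\log n)^{1+\varsigma}\,W(G_n,G_T)=\infty\qquad\text{almost surely.}
\]
\end{thm}
\begin{proof}
See Appendix F.
\end{proof}

This holds even for a single Gaussian. If the fit converged faster, a superfluous class would be almost neutral and would keep a positive share of the data forever. For comparison, the full DPMM posterior for finite location mixtures contracts at nearly the parametric rate \cite{Asc}.

\section{Conclusion}\label{sec:concl}
Sampled sequential allocation, with forgetting and an outlier label, is globally consistent for Gaussian DPMMs with unknown means and covariances. Each change has one role in the proof. The outlier label bounds $p_T/s_n$. Forgetting gives a new class time to grow: $\sum_i1/N_i$ over an epoch is of order $n^{1-\kappa}$, whereas it is bounded when $N_i=i$.

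The result has limits. The exponent $a_0$ is small and we have not optimized it. Our bound on the number of classes is a small power of $n$, not a logarithm. The merging rule is a nonconvex problem for which we give no running-time bound, and we report no experiments. Finally, Theorem \ref{thm:slow} concerns the mixing measure. We do not settle whether the predictive density of the unmodified normal--Wishart recursion is consistent.

\appendix

\section{Appendix A: Proof of Lemma \ref{lem:conj}}
By affine equivariance we may take $\mu=0$ and $\Sigma=I$. Put $t=c/((c+1)\nu)$. The density (\ref{eq:L}) is a Student density with $\nu-d+1\ge\nu_0-d+1>0$ degrees of freedom, and it tends to $\mN(\cdot|0,I)$ as $m\to\infty$. Hence $C_m$ is bounded above and below. Choose $m_*\ge1$ so that the eighth moments are bounded for $m\ge m_*$.

(a) Since $(\nu+1)t\le1+1/\nu$, maximizing over $x\ge0$ gives $(\nu+1)\log(1+tx)-x\le(\nu+1)\log(1+1/\nu)\le C$. This proves the lower bound on $L$. With $\Psi$ the digamma function, the Wishart formulas are
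\[
X+\log\det\Sigma=\sum_{j=0}^{d-1}\Big\{\Psi\Big(\frac{\nu-j}2\Big)-\log\frac\nu2\Big\},\qquad
\Var_\pi(\log\det T)=\sum_{j=0}^{d-1}\Psi'\Big(\frac{\nu-j}2\Big).
\]
They give the remaining claims, and also $|\partial_mX|\le C/(1+m)^2$.

(b) Put $x=t|z|^2$. We have $(\nu+1)\,\partial_m\log t=-1+O(1/(1+m))$. So, up to a term independent of $z$,
\[
\partial_m\log L=-\frac12\Big\{\log(1+x)-\frac{x}{1+x}\Big\}+O\Big(\frac{x}{(1+x)(1+m)}\Big).
\]
This is $O((|z|^2+|z|^4)/m^2)$ for $m\ge m_*$, and $O(1+\log(1+|z|))$ otherwise. The Fisher information for $m$ is thus at most $C/(1+m)^4$. Along a smooth path of densities, $H$ is at most half the integral of the square root of the Fisher information. Integrating over $[m',m]$ and over $[m,\infty)$ proves (b).

(c) The update moves $(\mu,\Sigma)$ by at most $C(1+|z|^2)/m$, and $\Sigma\succeq I/2$ along the connecting segment. On this segment the Fisher information for $(\mu,\Sigma)$ is bounded, because the scores are at most quadratic in the standardized variable. The gradient of $\log\det\Sigma$ is bounded as well. Part (b) accounts for the change of $m$.

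(d) The first bound follows from (c) if $m\ge m_*$, and from $H^2\le2$ otherwise. By (\ref{eq:cov}),
\[
\Var_\pi(\bar\psi)\le\|\psi\|_\infty^2\int L(y)\|L^y-L\|_1\,dy .
\]
The second bound now follows from $\|L^y-L\|_1\le2H(L^y,L)$. \qed

\section{Appendix B: Proof of Lemma \ref{lem:step}}
Let $\gamma=1/(N_i+1)$, and let $(\tilde m_h,\tilde L_h)$ describe the old classes after step (b). Define $\tilde s=\delta L_0+\gamma\sum_{h\le k_i}\tilde m_h\tilde L_h$. There are three differences between $\tilde s$ and $s_{i+1}$.
\begin{itemize}
\item A new class, of weight at most $1/N$, appears with probability at most $CRn^a/N$.
\item An undiscounted class has weight $\tilde m_h/N_{i+1}$, which differs from $\gamma\tilde m_h$ by at most $CM/N^2$.
\item A discounted class has weight exactly $\gamma\tilde m_h$, but its density changes. By Lemma \ref{lem:conj}(b), its term changes by at most $C/N^2$ in $L^1$.
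\end{itemize}
Thus $\EE_i\|s_{i+1}-\tilde s\|_1\le C\beta$. Since $H(s,s')^2\le\|s-s'\|_1$, it suffices to prove the lemma for $\tilde s$.

If class $h$ receives $y$, then
\[
\tilde s-s_i=\gamma\{(m_h+1)(L_h^y-L_h)+L_h\}-\gamma\sum_{h'}w_{h'}L_{h'} .
\]
For label $0$ the first term is absent. Integrating against (\ref{eq:rate}) and using (\ref{eq:cov}),
\[
\EE_i\int\psi(\tilde s-s_i)=\gamma\sum_hw_h\big\{(m_h+1)\Cov_{\pi_h}(\bar r_i,\bar\psi)+(\pi_h(\bar r_i)-1)\pi_h(\bar\psi)\big\}
=\gamma\langle r_i-1,\psi\rangle_i .
\]

The function $H^2$ is jointly convex and homogeneous of degree one, so it can be bounded term by term. The unselected classes contribute at most $\gamma^2\sum_hw_h\le2\gamma^2$. A selected class contributes at most
\[
2\big(\sqrt{\gamma(m_h+1)}-\sqrt{w_h}\big)^2+2w_hH(L_h^y,L_h)^2\le\frac{C\gamma}{1+m_h}+2w_hH(L_h^y,L_h)^2 .
\]
By (\ref{eq:R}) and Lemma \ref{lem:conj}(d), the integral of this against (\ref{eq:rate}) is at most $CR/N^2$. Summing over at most $\bar k$ classes completes the proof. \qed

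\section{Appendix C: Proof of Lemma \ref{lem:stab}}
All sums below are restricted to $n\le i<\min(\zeta,2n)$. Put $\mE_i=\langle r_i-1,r_i-1\rangle_i\ge0$. We use
\begin{equation}\label{eq:max}
\int\frac{(s'-s)^2}{\max(s,s')}\le4H(s,s')^2 .
\end{equation}

(a) From $x-\log(1+x)\le x^2/(1+x)$, (\ref{eq:R}) and (\ref{eq:max}),
\[
\Delta\Phi+\int(r_i-1)\Delta s\le\int\frac{p_T(\Delta s)^2}{s_is_{i+1}}\le4R\,H(s_{i+1},s_i)^2 .
\]
Also $|\Delta\Phi|\le R\|\Delta s\|_1\le CR\,H(s_{i+1},s_i)$. Lemma \ref{lem:step} gives
\begin{equation}\label{eq:desc}
\EE_i\Delta\Phi\le-\frac{\mE_i}{3N}+CR\beta,\qquad \EE_i(\Delta\Phi)^2\le CR^2\beta .
\end{equation}
By (\ref{eq:small}), the total positive drift is at most $\delta/3$. By Doob's inequality, the martingale part ever exceeds $\delta/3$ in absolute value with probability at most $CnR^2\beta/\delta^2\le Cn^{-a}$. Together with (\ref{eq:zeta}), this proves (a).

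(b) On $\{\zeta>n\}$ we have $\Phi(s_n)\le C\log n$ by (\ref{eq:Phi}). Since $\Phi\ge0$, (\ref{eq:desc}) gives $\EE\sum_i\mE_i/N\le C\log n$.

For the window starting at $u<\zeta$, let
\[
Q(s)=\int\frac{(s-s_u)^2}{s+s_u}=\int\Big(s-3s_u+\frac{4s_u^2}{s+s_u}\Big).
\]
Its first variation $1-4s_u^2/(s+s_u)^2$ lies in $[-3,1]$. The remainder in its first-order expansion is
\[
\int\frac{4s_u^2(\Delta s)^2}{(s_i+s_u)^2(s_{i+1}+s_u)}\le4\int\frac{(\Delta s)^2}{\max(s_i,s_{i+1})}.
\]
Lemma \ref{lem:step}, (\ref{eq:max}) and the Cauchy--Schwarz inequality for $\langle\cdot,\cdot\rangle_i$ yield $\EE_i\Delta Q\le C(\sqrt{\mE_i}/N+\beta)$. Moreover $\|s_i-s_u\|_1^2\le4Q(s_i)$ for $i\le\zeta$, by (\ref{eq:mass}).

Stop each window at $\sigma$ or at its end, and apply Markov's inequality to $Q$. At most one window is active because of $\zeta$. So the expected number of active windows is at most
\[
1+\frac C{\eta^2}\Big(\EE\sum_i\frac{\sqrt{\mE_i}}N+n\beta\Big)\le\frac C{\eta^2}\sqrt{\frac nN\log n},
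\]
by the Cauchy--Schwarz inequality. \qed

\section{Appendix D: Proof of Lemma \ref{lem:inv}}
Condition on $\mF_u$, and follow the first class opened after time $u$. Until it is opened, give it the prior state and the weight $w=\alpha_i/N_i$. For large $n$ it then receives observations according to (\ref{eq:rate}) both before and after it is opened. We drop its class index.

\paragraph{Comparison with time $u$.}
Let $A_1=A_1(d,c_0,\nu_0)>d+1$ be a constant fixed below. We choose $A$ so that
\begin{equation}\label{eq:env}
i<\sigma\ \text{ and }\ X_i\le A_1\sqrt a\log n\qquad\Longrightarrow\qquad\int L\,|r_i-r_u|\le M^{-2}.
\end{equation}
To do so, split the integral at $|y|=\varrho:=2RM^2$. By (\ref{eq:R}) the outer part is at most $M^{-2}/2$. On the inner part, use $|r_i-r_u|\le R|s_i-s_u|/(\delta L_0)$ and Lemma \ref{lem:conj}(a). This bounds it by
\[
Cn^{A_1\sqrt a/2}R\,\delta^{-1}\varrho^{\nu_0+1}\eta .
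\]
Since $a\le\sqrt a$, the choice $A=A_1/2+3\nu_0+8$ makes this at most $M^{-2}/2$ for large $n$.

\paragraph{Reaching count $M$.}
Let $U=\pi\{g\ge1+3\delta\}$, so that $U_u\ge p_*$. Stop at the first time $t$ at which $\sigma$ occurs, or $U\le p_*/4$, or $m=M$, or $\lfloor\tau N/2\rfloor$ steps have elapsed.

Up to time $t$ the class is not discounted. So $\nu\Sigma\succeq\nu_0\Sigma_0$ by (\ref{eq:upd}), and
\begin{equation}\label{eq:X0}
X\le d\log M+C\le(d+1)\sqrt a\log n .
\end{equation}
Hence (\ref{eq:env}) applies for $i<t$. A function is nonnegatively correlated with the indicator of any of its superlevel sets. Since $w\le M/N$, (\ref{eq:cov}) gives
\[
\EE_i\Delta U\ge w\Cov_\pi\big(g,1\{g\ge1+3\delta\}\big)-wM^{-2}\ge-\frac1{MN}.
\]
Therefore $\EE U_t\ge p_*-\tau/M=p_*-o(p_*)$.

For $i<t$, the class is selected with probability at least
\[
w(U-M^{-2})\ge\frac{p_*\max(m,1)}{Cn^aN}.
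\]
Summing the expected waiting times over $m<M$ gives $\EE(t-u)\le CNn^a(\log n)/p_*$. The time limit is thus reached with probability at most $Cn^a(\log n)/(p_*\tau)=o(p_*)$.

Since $0\le U\le1$, with probability at least $p_*/2$ either $t=\sigma$, or $m_t=M$ and $U_t>p_*/4$. In the first case the window is active. In the second case, put $Z=\pi(g)=\int Lr_u$. Then
\begin{equation}\label{eq:Z0}
Z_t\ge1+2\delta .
\end{equation}
Otherwise Chebyshev's inequality, Lemma \ref{lem:conj}(d) and (\ref{eq:small}) would give $U_t\le CR^2/(M\delta^2)<p_*/4$. It remains to show that, in the second case, the window is active with probability at least $1/2$ given $\mF_t$.

\paragraph{Growth without collapse.}
Let $t'\ge t$ be the first time at which $\sigma$ occurs, or $m<M/2$, or $X>A_1\sqrt a\log n$, or the window ends. Define
\[
v_i=m_i\Var_{\pi_i}(g),\qquad V_j=\sum_{i=t}^{j-1}\frac{v_i}{N_i},\qquad
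\chi_i=1\{\text{class selected}\}\log\Big(1+\frac1{m_i}\Big)-\log\Big(1+\frac1{N_i}\Big).
\]
Whether or not the class is discounted, $\Delta\log m\ge\Delta\log w\ge\chi_i$. We claim that for $t\le i<t'$,
\begin{equation}\label{eq:drifts}
\EE_i\Delta Z\ge\frac{v_i}{N_i}-\frac{CR^2}{MN},\qquad
\EE_i\Delta X\le\frac{C_1\sqrt{v_i}}{N_i}+\frac{CR^2}{MN},\qquad
\EE_i\chi_i\ge\frac{Z_i-1}{N_i}-\frac{CR^2}{MN},
\end{equation}
where $C_1$ depends only on $d,c_0,\nu_0$.

First replace $r_i$ by $r_u$ in (\ref{eq:rate}) and omit step (c). By (\ref{eq:cov}), the drift of $Z$ is then exactly $w\Var_\pi(g)=v_i/N_i$. The drift of $X$ is $w\Cov_\pi(g,\log\det T)$, which is at most $C_1\sqrt{v_i}/N_i$ by Lemma \ref{lem:conj}(a). By Lemma \ref{lem:conj}(c), an update changes $Z$ and $X$ by at most $CR(1+|z|^2)/m$. So, by (\ref{eq:env}) and the Cauchy--Schwarz inequality, restoring $r_i$ costs at most
\[
\frac{CRw}{m}\int(1+|z|^2)L\,|r_i-r_u|\le\frac{CR^{3/2}}{MN}.
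\]
Step (c) changes $Z$ and $X$ by at most $CR/(MN)$, by Lemma \ref{lem:conj}(b). This proves the first two bounds. The third holds because the selection probability is at least $w(Z-M^{-2})$.

The same estimates bound the conditional second moments of $\Delta Z$, $\Delta X$ and $\chi_i$ by $CR^3/(MN)$. There are at most $\lceil\tau N\rceil$ steps. By (\ref{eq:small}), (\ref{eq:Z0}), (\ref{eq:drifts}) and Doob's inequality, with probability at least $1/2$ the following hold for all $t\le j\le t'$:
\begin{align}
Z_j-1&\ge\delta+V_j,\label{eq:g1}\\
\log\frac{m_j}{M}\ge\log\frac{w_j}{w_t}&\ge\sum_{i=t}^{j-1}\frac{Z_i-1}{N_i}-\delta,\label{eq:g2}\\
X_j&\le X_t+C_1\sum_{i=t}^{j-1}\frac{\sqrt{v_i}}{N_i}+\delta.\label{eq:g3}
\end{align}

Work on this event. Since $w_t\ge1/n$ and $w_j\le2$, (\ref{eq:g1}) and (\ref{eq:g2}) give
\begin{equation}\label{eq:b1}
\sum_{i=t}^{t'-1}\frac{\delta+V_i}{N_i}\le2\log n .
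\end{equation}
Also $V_{t'}\le Z_{t'}\le R$, and the increments of $V$ are at most $CR^2/N\le\delta$. Using $x\le2\log(1+x)$ on $[0,1]$, we get
\begin{equation}\label{eq:b2}
\sum_{i=t}^{t'-1}\frac{v_i}{N_i(\delta+V_i)}\le2\log\Big(1+\frac R\delta\Big)\le5a\log n .
\end{equation}
The Cauchy--Schwarz inequality applied to (\ref{eq:b1}) and (\ref{eq:b2}) yields
\[
\sum_{i=t}^{t'-1}\frac{\sqrt{v_i}}{N_i}\le\sqrt{10a}\,\log n .
\]

Fix $A_1=d+2+\sqrt{10}\,C_1$. By (\ref{eq:X0}) and (\ref{eq:g3}), $X_{t'}<A_1\sqrt a\log n$. By (\ref{eq:g1}) and (\ref{eq:g2}), $m_{t'}\ge Me^{-\delta}>M/2$. If $t'$ were the end of the window, the sum in (\ref{eq:b1}) would be at least $\delta\tau/4>2\log n$. The only remaining possibility is $t'=\sigma$, so the window is active. \qed

\section{Appendix E: Proof of Corollary \ref{cor}}
Suppose that $q_l\in\mM_k$ converges to $p_T$ in $L^1$, and pass to a subsequence along which the weights converge. A component with positive limiting weight is bounded by a constant multiple of $q_l$. It is therefore tight and uniformly integrable, so its mean and precision stay in a compact set. By identifiability of finite Gaussian mixtures \cite{YS}, it follows that $k\ge K$. If $k=K$, the parameters converge to $\xi_T$ up to relabeling. In particular, $p_T$ has positive distance from $\mM_k$ for $k<K$.

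Theorem \ref{thm:main} and Pinsker's inequality give $\|p_n-p_T\|_1=O(n^{-a/2})$. Hence $\hat K_n=K$ eventually, $\|\hat q_n-p_T\|_1=O(n^{-a/2})$, and the parameters converge.

A directional derivative of the mixture density at $\xi_T$ is a sum of the $K$ component densities multiplied by quadratic polynomials. For a nonzero direction these polynomials are not all zero. Distinct Gaussian densities are linearly independent over the polynomials, as one sees by comparing their decay along a generic line. The derivative is thus injective. This gives the parameter rate and the invertibility of $I(\xi_T)$.

The last assertion is the classical one-step argument \cite[Section 5.7]{vdV}. Compute the merged estimate at time $n_0=\lceil n/\log n\rceil$. Use $\lceil\log\log n\rceil$ further blocks of $n_0$ observations, and then one block containing the remaining $n-o(n)$. After each block, add to the estimate $\xi$ the product of $I(\xi)^{-1}$ and the block average of the score at $\xi$. This needs only a running sum.

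Near $\xi_T$, such a step leaves an error $O(|\xi-\xi_T|^2)$ plus a conditionally centered term of variance $O(1/n_0)$. With probability tending to one, these centered terms are at most $n^{-2/5}$ in all the short blocks. The error before the last block is then $O(n^{-2/5})$. The last step leaves $O(n^{-4/5})$ plus a centered average. The score has locally bounded third moments and a continuous covariance, so the conditional Lyapunov central limit theorem gives the stated limit. \qed

\section{Appendix F: Proof of Theorem \ref{thm:slow}}
Put $e_n=(\log n)^{-1-\varsigma}$. Since $\varsigma$ is arbitrary, it suffices to show that the event
\[
E=\{W(G_n,G_T)\le e_n\text{ for all large }n\}
\]
has probability zero. Choose $b$ so that $S_n=\{|y|^2\le b\log n\}$ satisfies $\PP(y_{n+1}\notin S_n)\le n^{-2}$ for large $n$. Let
\[
p_n=\frac{\alpha_nL_0+\sum_hm_hL_h}{n+\alpha_n},\qquad \tilde r_n=\frac{p_T}{p_n}1_{S_n}.
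\]

\paragraph{Consequences of a close fit.}
Suppose $W(G_n,G_T)\le e_n$. For each true component, the classes within distance $Ce_n$ of it carry at least half its weight. Since $e_n\log n\le1$, their Gaussian densities are comparable to that component on $S_n$. By Lemma \ref{lem:conj}(a) and $\alpha_n\le Cn$, we get $\tilde r_n\le C$.

A class is then opened by a point of $S_n$ with probability at most $C\alpha_n/n\le(C+k_n/4)/n$, for large $n$. Start at any large time, and stop when $W>e_n$ or $y_{n+1}\notin S_n$. The stopped number of classes has expectation $O(n^{1/4})$. By the Borel--Cantelli lemma along powers of two, $k_n\le\sqrt n$ eventually, almost surely on $E$.

Fix a large $n_1$. Let $\zeta'$ be the first $n\ge n_1$ at which $W(G_n,G_T)>e_n$, or $y_n\notin S_{n-1}$, or $k_n>\sqrt n$. It remains to prove that $\zeta'<\infty$ almost surely. For $n<\zeta'$, Lemma \ref{lem:conj}(b) gives $\|p_n-p_T\|_1\le C(e_n+(k_n+\alpha_n)/n)\le Ce_n$. Consequently
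\begin{equation}\label{eq:near}
\int p_T|\tilde r_n-1|\le\int\tilde r_n|p_T-p_n|+n^{-2}\le Ce_n .
\end{equation}
Below we omit updates by points outside $S_n$, since such a point triggers $\zeta'$.

\paragraph{A superfluous class can persist.}
Choose a parameter $(0,\sigma_0^2I)$ with $\sigma_0$ small, and a small closed ball $\mathcal B$ around it. We arrange that $\mathcal B$ contains no atom of $G_T$, and that $(1+|y|^2)\mN(y|\mu,\Sigma)\le Cp_T(y)$ for $(\mu,\Sigma)\in\mathcal B$. Consider a class with parameters in $\mathcal B$ and count $m\ge m_1$, where $m_1$ is large. By (\ref{eq:near}) and Lemma \ref{lem:conj}(b,c),
\[
\int(1+|y|^2)L\,|\tilde r_n-1|\le C(e_n+1/m).
\]
The class receives $y$ with sub-probability density $mL\tilde r_n/(n+\alpha_n)$. The increment of $(\mu,\Sigma)$ in (\ref{eq:upd}) is $O((1+|y|^2)/m)$, and its mean under $L$ is $O(m^{-2})$. So the increments of $(\mu,\Sigma,\log(m/n))$ have conditional mean $O((e_n+1/m)/n)$ and second moment $O(1/(mn))$.

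Now $\sum_ne_n/n<\infty$. The selection probability is at least $m/(2n)$, so the expected sum of $1/(mn)$ before $\zeta'$ or exit from $\mathcal B$ is at most $2\sum_{m\ge m_1}m^{-2}$. Suppose that at a late time the class has count $m_1$ and lies in the concentric ball of half the radius. By the Markov and Doob inequalities, with probability at least $1/2$ either $\zeta'<\infty$, or the class stays in $\mathcal B$ with $m/n$ bounded away from zero. The latter gives $\liminf W(G_n,G_T)>0$, so it also implies $\zeta'<\infty$.

\paragraph{Such a class appears.}
For large $m_1$ there are balls $B_1,\ldots,B_{m_1}$ in $\RR^d$ with the following property: a class whose $l$th observation lies in $B_l$, for all $l\le m_1$, ends in the smaller ball. Indeed, take small balls around points with empirical mean $0$ and covariance $\sigma_0^2I$.

Follow the first class opened after a late time $u<\zeta'$. Let $w$ be its weight, equal to $\alpha_n/(n+\alpha_n)$ before it is opened. Suppose its first $l-1$ observations fell in the prescribed balls. By (\ref{eq:near}), it receives a point of $B_l$ with probability at least $w/C$ at each step. It receives some point of $S_n$ with probability at most $Cw$. By (\ref{eq:alpha}), $\sum_nw=\infty$. Each of the $m_1$ stages therefore ends in success, or in $\zeta'<\infty$, with probability bounded below.

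Thus $\PP(\zeta'<\infty\mid\mF_u)$ is bounded below by a positive constant for all large $u$. L\'evy's zero--one law gives $\zeta'<\infty$ almost surely. \qed

\end{document}
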